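# Extending the attraction area of the global minimum to almost the whole space in the planted binary optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search for the minimum of a quadratic functional of $N$ binary variables is studied for matrices made of a planted rank-one term of strength $\lambda$ and independent noise from the Gaussian orthogonal ensemble. Karandashev and Kryzhanovsky proposed to precede the Hopfield descent by a descent on the $k$th power of the matrix. We prove that if $\lambda^2-\log N\to\infty$, their algorithm with $k=3$ finds the exact global minimum from a single random start with probability tending to one. This covers the whole range in which the planted configuration is the global minimum. For every fixed $\lambda>1$, an exponent of order $\log\log N$ takes the first descent from almost every start to a configuration correlated with the planted one. No algorithm achieves this for $\lambda<1$. We also prove a matching lower bound for the first sweep over the spins: at fixed $k$, it finds the planted direction if $\lambda^k\gg\log N$ and does not if $\lambda^k\ll\log N$.

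## I. Introduction

The simplest way to minimize a function of binary variables is to start at random and flip single spins while the energy falls. The efficiency of this search depends on the attraction area of the global minimum, that is, on the set of initial configurations that lead to it. For disordered energy surfaces this set is hard to estimate.

Karandashev and Kryzhanovsky [1] proposed to enlarge the attraction area by changing the surface. Their double descent algorithm (DDK) runs the Hopfield dynamics [2] on the power $T^k$ of the given matrix, and then on $T$. To justify it, they write $T$ as a rank-one term plus a remainder, treat the two as independent, and show that the power deepens the minimum. They combine this with a heuristic law relating depth to probability. In our notation, the law gives a success probability of about $\exp(-cN/\theta^2)$, where $\theta$ is the strength of the transformed rank-one term relative to the noise. Their experiments favor $k=3$.

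Our goal is to find how far this conclusion can be improved in the model where the two terms really are independent. Let $\lambda$ be the strength of the rank-one term. We prove three results.

1. If $\lambda^2-\log N\to\infty$, one run of DDK with any fixed $k\ge3$ finds the exact global minimum with probability $1-o(1)$. For $k=3$ and $\lambda^2\asymp\log N$, the heuristic law predicts only $\exp(-cN/\log^3N)$.
2. Let $\lambda>1$ be fixed, and let $k\to\infty$ with $k\le\log N$. The first stage comes within $o(N)$ flips of the global minimum of the transformed surface with probability at least $(1-o(1))\exp(-Ne^{-\gamma^k})$, for any fixed $1<\gamma<(\lambda+1/\lambda)/2$. Thus $k$ of order $\log\log N$ suffices where the heuristic law requires order $\log N$.
3. At fixed $k$, the first sweep finds the planted direction if $\lambda^k\gg\log N$, and does not if $\lambda^k\ll\log N$.

The earlier guarantees that we know for greedy dynamics concern the analogous graph models and need $\lambda$ to be a power of $N$. For planted bisection, the Metropolis analysis of [3] corresponds roughly to $\lambda\ge N^{1/3}$, and the hill-climbing analysis of [4] to $\lambda\ge N^{1/4}$. A greedy construction in several phases reaches $\lambda=N^{\epsilon}$ [5]. The closest work in method is that of Gheissari, Newman and Stein [6] on dense random ferromagnets, where $\lambda\asymp\sqrt N$. They reveal the disorder gradually and compare the magnetization with a random walk with drift.

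Algorithms of other kinds work with weaker signals. Markov chains at positive temperature give partial recovery at constant $\lambda$ [7, 8]. So does message passing from a random start, in order $\log N$ iterations [9]. Semidefinite and spectral methods recover the planted configuration exactly when $\lambda^2>(2+\epsilon)\log N$ [10, 11]. Graph powers have also been used to prepare a spectral step [12].

We keep the zero-temperature dynamics unchanged. A synchronous update would multiply a small overlap by about $\theta$. In an asynchronous sweep each flip acts at once on the following ones, and the factor becomes exponential in $\theta$. To prove this we must follow the overlap from its initial size $N^{-1/2}$, below the macroscopic scale at which sequential dynamics is described in [13], and for a matrix with dependent entries. We use rotations of the spins not yet visited. Conditioning by rotational invariance is familiar from message passing [14].

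Our results are restricted to the planted Gaussian model. They do not cover the unplanted spin glasses tested in [1]. We also keep the small Gaussian diagonal of $T$ while taking the power, whereas [1] removes it first. The lower bound concerns only the first sweep.

Section II defines the algorithms, and Section III lists the known facts we use. Section IV reduces a transformation to two parameters. Section V analyzes the descent, and Section VI derives the three results.

## II. Random search and double descent

Let $S_*\in\{\pm1\}^N$ be the planted configuration, and let
$$T=\frac{\lambda}{N}S_*S_*^{\top}+G.$$
Here $G$ is symmetric, with independent entries $G_{ij}\sim\mathcal N(0,1/N)$ for $i<j$ and $G_{ii}\sim\mathcal N(0,2/N)$. The parameter $\lambda$ corresponds to $r_0\sqrt N$ in [1]. We assume that $\lambda>1$ is fixed or that $\lambda\to\infty$. Changing the signs of rows and columns, we may take $S_*=\mathbf 1$.

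We seek the minimum of $E_1(s)=-s^{\top}Ts$ over $s\in\{\pm1\}^N$. The *descent* on a symmetric matrix $M$ visits the spins in the order $1,\dots,N$. It flips spin $i$ if $s_ih_i<0$, where
$$h_i=\sum_{j\ne i}M_{ij}s_j.$$
These sweeps are repeated until no spin flips, that is, until a local minimum is reached. Every flip increases $s^{\top}Ms$.

Standard random search is the descent on $T$ from a uniformly random start. DDK descends on $T^k$ from such a start, and then on $T$ from the result. We also consider a general polynomial $f(T)$ in the first stage.

Limits are taken as $N\to\infty$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". Probabilities refer to both the matrix and the start. By Markov's inequality, success w.h.p. means that, w.h.p. over $T$, a fraction $1-o(1)$ of all starts succeed. Distances are Hamming distances, $\Phi$ is the normal distribution function, and $c,C$ are positive constants that may change from line to line.

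## III. Basic relations

Let $\mu_1>\dots>\mu_N$ be the eigenvalues of $T$. Let $V$ be the top eigenvector, normalized by $\|V\|^2=N$ and $\alpha:=V\cdot\mathbf 1/N\ge0$.

W.h.p. $\|G\|\le2+N^{-1/3}$, and the eigenvalue distribution function of $G$ is uniformly within $N^{-c}$ of the semicircle law on $[-2,2]$ [15]. By interlacing, both statements also hold for $\mu_2,\dots,\mu_N$. For fixed $\lambda>1$ we have, in probability [16],
$$\mu_1\to\lambda+1/\lambda,\qquad \alpha^2\to1-\lambda^{-2}.\tag{1}$$
If $\lambda\to\infty$, the inequalities $\lambda-\|G\|\le\mu_1\le\lambda\alpha^2+\|G\|$ give $\mu_1/\lambda\to1$ and $\alpha\to1$.

We also use two standard properties of a uniform unit vector in $\mathbb R^D$.

- *Concentration.* An $L$-Lipschitz function of it deviates from its mean by more than $CL\sqrt{r/D}$ with probability at most $2e^{-3r}$.
- *Small balls.* Its projection on a subspace of dimension $r\le D/2$ lies in a given ball of radius $\eta$ with probability at most $(C\eta\sqrt{D/r})^r$.

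## IV. Parameters of the transformed surface

The descent is unchanged if we add a multiple of the identity to the matrix or multiply it by a positive number. Let $\bar f$ be the mean of $f(\mu_2),\dots,f(\mu_N)$, and put $\varsigma^2=N^{-1}\sum_{i\ge2}(f(\mu_i)-\bar f)^2$. We may then replace $f(T)$ by
$$M=\frac{f(T)-\bar fI}{\varsigma}=\frac{\theta}{N}VV^{\top}+W,\qquad WV=0,\quad \operatorname{tr}W=0,\quad \operatorname{tr}W^2=N.\tag{2}$$
The two parameters are $\theta=(f(\mu_1)-\bar f)/\varsigma$ and $\Lambda=\|W\|\ge1$. The following estimates hold in probability.

**(a)** Let $f(x)=x^k$ with $k$ fixed. Then $\varsigma$ has a positive limit, so $\Lambda=O(1)$ and $\theta\asymp\lambda^k$.

**(b)** Let $f(x)=x^k$ with $\lambda$ fixed, $k\to\infty$ and $k\le\log N$. For $i\ge2$ we have $|\mu_i|^k\le2^{k+1}$. At least $cNk^{-3/2}$ of these eigenvalues exceed $2-1/k$, and at least $N/2$ lie in $[-1,1]$. Hence $c2^kk^{-3/4}\le\varsigma\le C2^k$, which gives
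$$\Lambda\le Ck^{3/4},\qquad \theta^{1/k}\to(\lambda+1/\lambda)/2.$$

**(c)** In the same range of $\lambda$ and $k$, let $f$ be the Chebyshev polynomial defined by $f(z+1/z)=(z^k+z^{-k})/2$. On $[-2-N^{-1/3},2+N^{-1/3}]$ it is bounded and has variation $O(k)$. Hence $\bar f\to0$ and $\varsigma^2\to1/2$, so $\Lambda=O(1)$ and $\theta^{1/k}\to\lambda$.

The matrix $T$ has the same law as $OTO^{\top}$, where $O$ is an independent Haar-distributed orthogonal matrix subject to $O\mathbf 1=\mathbf 1$. We use this representation and condition on the original $T$. In Section V, therefore, $\theta,\Lambda,\alpha$ are deterministic, and
$$(V,W)=(OV^\circ,\,OW^\circ O^{\top})$$
for a fixed pair $(V^\circ,W^\circ)$ satisfying (2).

## V. Validation of the descent

We allow a slightly biased start $s^0$. Its spins are independent of one another and of $O$, and have mean $\delta\ge0$. Throughout this section we assume
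$$\theta\ge0,\qquad \Lambda\le N^{1/10},\qquad \Lambda\delta\to0.$$
Let $s(j)$ be the configuration after $j$ steps of the first sweep, and put
$$m_j=V\cdot s(j)/N,\qquad H(j)=Ms(j)=\theta m_jV+Ws(j).$$
Errors will be measured by
$$\delta_*=\delta+\frac1{\sqrt N},\qquad \ell=\Lambda\Big(\delta+\sqrt{\frac{\log N}{N}}\Big)+\frac{\theta\log N}{N},\qquad \Gamma_n=\ell+\frac\theta N\sum_{j<n}|m_j|.$$
If a random vector $x$ is independent of $s^0$ and is supported on $b$ coordinates, then
$$\mathbb E|x\cdot s^0|\le(1+\delta\sqrt b)\,\mathbb E\|x\|.\tag{3}$$

### A. The symmetry of the unvisited spins

A *block* is a set of indices $B=(j,n]$, of size $b=n-j$. It is *long* if $b\ge\sqrt N$. When a block is fixed, we use the following notation.

- $x_B$ is the vector $x$ with its entries outside $B$ set to zero.
- $\langle x\rangle$ and $\langle x,y\rangle$ are the averages of $x_l$ and $x_ly_l$ over $l\in B$.
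- $x^\perp$ is the component of $x_B$ orthogonal to $\mathbf 1_B$ and $s^0_B$.
- $i=j+1$, $H=H(j)$ and $\sigma^2=\langle H^\perp,H^\perp\rangle$.

Put $n_0=\lfloor N/(100\Lambda)^2\rfloor$. The Appendix shows that the following properties hold w.h.p.

**(P1)** $\max_l|M_{ll}|\le C\ell$. For every $n\ge\sqrt N$, the upper left $n\times n$ corner of $W$ has norm at most $C\Lambda\sqrt{n/N}$.

**(P2)** Uniformly over long blocks, $\langle s^0\rangle=o(1)$, $\langle V,s^0\rangle=o(1)$, $\langle V,V\rangle=1+o(1)$ and $\langle|V|\rangle\ge1/2$.

**(P3)** For every long block $(j,n]$, the value of $\sigma$ is at least half its value for $(j,N]$, and $\langle H,H\rangle$ is at most nine times its value for $(j,N]$.

**(P4)** The vector $g=Ws^0$ has $\|g\|^2=(1+o(1))N$. For all blocks $(j,N]$ with $j\le n_0$, it satisfies $\|g-g^\perp\|\le\sqrt N/90$.

Call an orthogonal matrix $R$ *admissible* for $B$ if it fixes $\mathbf 1$ and all coordinate vectors outside $B$. It acts by $(O,s^0)\mapsto(RO,Rs^0)$ whenever $Rs^0\in\{\pm1\}^N$. By induction on the step, this action changes none of the first $j$ decisions of the descent, and it takes $s(j),H(j)$ to $Rs(j),RH(j)$. Let $\mathcal G_{j,n}$ be the $\sigma$-field of events invariant under all these actions. It increases with $j$.

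Let $\mathcal W_n$ be the class of square-integrable vectors $w=w(O)$ supported on $(0,n]$ that satisfy $w(RO)=Rw(O)$ for every $R$ admissible for $(0,n]$. Such a vector is independent of $s^0$, and $w_1,\dots,w_n$ are exchangeable. Put $|w|_*=(\mathbb Ew_1^2)^{1/2}$. Note that $w_i$, $H_i$ and $s_i^0$ are $\mathcal G_{j+1,n}$-measurable.

Fix a constant $K$. Call a long block *regular* if
$$\sigma\ge1/K,\qquad \langle H,H\rangle\le K^2,\qquad |\langle s^0\rangle|\le1/2.$$
This event belongs to $\mathcal G_{j,n}$. In the next two lemmas the constants depend only on $K$, and $N$ is large.

**Lemma 1.** *Let $w\in\mathcal W_n$ and $\Delta=|\langle w,s^0\rangle|+|\langle w\rangle\langle s^0\rangle|$. If $(j,n]$ is regular, then*
$$\mathbb E[w_i\operatorname{sgn}H_i\mid\mathcal G_{j,n}]=A\langle w\rangle\langle H\rangle+A'\big(\langle w,H\rangle-\langle w\rangle\langle H\rangle\big)+O(\Delta),\tag{4}$$
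*with $\mathcal G_{j,n}$-measurable $A,A'\in[c,C]$. Moreover, for every $d>0$,*
$$\mathbb E\big[|w_i|1_{\{|H_i|\le d\}}\mid\mathcal G_{j,n}\big]\le Cd\,\langle w,w\rangle^{1/2}.\tag{5}$$

*Proof.* Put $\beta=\langle s^0\rangle$. Any vector decomposes as $x_B=x^\perp+p_x\mathbf 1_B+q_xs_B^0$, where
$$q_x=\frac{\langle x,s^0\rangle-\beta\langle x\rangle}{1-\beta^2},\qquad p_x=\langle x\rangle-\beta q_x.$$
Thus $q_w=O(\Delta)$, $p_w=\langle w\rangle+O(\Delta)$, $q_H=O(1)$ and $p_H=\langle H\rangle+O(|\beta|)$.

Apply a Haar-distributed admissible matrix that fixes $s^0$, and then a uniform permutation of $B$. This preserves the law of $(O,s^0)$ and every event of $\mathcal G_{j,n}$. It therefore gives the conditional law, as follows. We have $s_i^0=\tau\in\{\pm1\}$ with probability $\pi_\tau=(1+\tau\beta)/2$. Given $\tau$,
$$(w_i^\perp,H_i^\perp)\overset{d}{=}\varrho_\tau(\omega\cdot w^\perp,\omega\cdot H^\perp),\qquad \varrho_\tau^2=1-\frac1{b\pi_\tau},$$
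where $\omega$ is a uniform unit vector in the $(b-2)$-dim\-ensional space orthogonal to $\mathbf 1_B$ and $s_B^0$.

Put $\xi=\omega\cdot H^\perp/\sigma$. Its density is even and converges uniformly to the standard normal density as $b\to\infty$. By symmetry, $\mathbb E[\omega\cdot w^\perp\mid\xi]=\langle w^\perp,H^\perp\rangle\xi/\sigma$. Define
$$\psi(z)=\mathbb E\operatorname{sgn}(z+\xi),\qquad \chi(z)=\mathbb E\big[|\xi|1_{\{|\xi|>|z|\}}\big],\qquad z_\tau=\frac{p_H+\tau q_H}{\varrho_\tau\sigma}.$$
The left side of (4) equals
$$\sum_{\tau}\pi_\tau\Big[(p_w+\tau q_w)\psi(z_\tau)+\frac{\varrho_\tau}{\sigma}\langle w^\perp,H^\perp\rangle\chi(z_\tau)\Big].$$
The $z_\tau$ are bounded, and on bounded intervals $\psi'$ and $\chi$ lie in $[c,C]$. Since $\langle w^\perp,H^\perp\rangle=\langle w,H\rangle-\langle w\rangle\langle H\rangle+O(\Delta)$, the terms with $\chi$ give the second term of (4).

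The function $\psi$ is odd, and $\varrho_+-\varrho_-=O(|\beta|)$. So the terms with $\psi$ sum to
$$\frac{\langle w\rangle}{2}\Big[\psi\Big(\frac{q_H+\langle H\rangle}{\varrho_+\sigma}\Big)-\psi\Big(\frac{q_H-\langle H\rangle}{\varrho_+\sigma}\Big)\Big]+O(\Delta).$$
The mean value theorem now gives (4).

For (5), the conditional mean of $|w_i|$ given $\tau$ and $\xi$ is at most $C(1+|\xi|)\langle w,w\rangle^{1/2}$. If $d\le1$, the condition $|H_i|\le d$ confines $\xi$ to an interval of length $Cd$ inside $[-C,C]$. If $d>1$, the bound is immediate. ∎

### B. The feedback through the noise

For $w=V$, formula (4) contains the signal $\theta m_j$. It also contains overlaps with $Ws(j)$, whose trivial bound is much larger than the initial signal. We bound all such overlaps at once.

Let $\mathcal E_n$ be the event that (P1) and (P2) hold and that every long block $(j,n']$ with $j<n$ is regular. These events decrease with $n$.

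**Lemma 2.** *For every $n\le N$ and $w\in\mathcal W_n$,*
$$\mathbb E\Big[1_{\mathcal E_n}\frac{|w\cdot s(n)|}{N\Gamma_n}\Big]\le Ce^{C\Lambda^2n/N}|w|_*.$$

*Proof.* Let $F(n)$ be the supremum of the left side over $|w|_*\le1$. Fix such a $w$. On $\mathcal E_n$ we expand
$$\frac{w\cdot s(n)}{N}=\frac1N\sum_{j<n}w_i\,s_i(n),$$
using the block $B=(j,n]$ for the $j$th term. Four contributions have mean absolute value at most $C\ell$, and hence at most $C$ after division by $\Gamma_n\ge\ell$.

1. The terms for which $B$ is not long. There are at most $\sqrt N$ of them.
2. The error from replacing $s_i(n)$ by $\operatorname{sgn}H_i$. By (P1), the two differ only if $|H_i|\le C\ell$, so (5) applies.
3. The error from replacing $w_i\operatorname{sgn}H_i$ by its conditional mean given $\mathcal G_{j,n}$. This is a martingale of variance at most $n/N^2$.
4. The errors $O(\Delta)$ in (4). By (3), $\mathbb E\Delta\le2(\delta+b^{-1/2})$.

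It remains to bound $N^{-1}\sum_j|\langle x,H\rangle|$ for $x=w_B$ and for $x=\langle w\rangle\mathbf 1_B$. In both cases $\|x\|\le\|w_B\|$ and $\mathbb E\|x\|^2\le b$. We have
$$\langle x,H\rangle=\theta m_j\langle x,V\rangle+\frac1b(Wx)_{(j,N]}\cdot s^0+\frac1b(Wx)_{(0,j]}\cdot s(j).\tag{6}$$

By (P2), the first term contributes at most $C\Gamma_n\max_j\langle w,w\rangle^{1/2}$. The sequence $\langle w,w\rangle=\mathbb E[w_n^2\mid\mathcal G_{j,n}]$ is a nonnegative martingale in $j$. Doob's maximal inequality therefore bounds the mean of this maximum by $2$.

By (3), the second term has mean absolute value at most $\Lambda\delta_*\sqrt{N/b}$. It contributes at most $2\Lambda\delta_*\le2\ell$.

For the third term, let $w'$ be $(Wx)_{(0,j]}$ multiplied by the indicator of the bound in (P1) for the $n\times n$ corner. A matrix admissible for $(0,j]$ leaves $x$ and this indicator unchanged. Hence $w'\in\mathcal W_j$, and
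$$|w'|_*\le C\Lambda\sqrt{n/N}\,\sqrt{b/j}.$$
Since $\mathcal E_n\subset\mathcal E_j$ and $\Gamma_n\ge\Gamma_j$, we obtain
$$F(n)\le C_0+C_0\Lambda\sqrt{\frac nN}\sum_{0<j<n}\frac{F(j)}{\sqrt{j(n-j)}}.$$
For any $L>0$, splitting the sum at $j=n/2$ shows that
$$\Lambda\sqrt{\frac nN}\sum_{0<j<n}\frac{e^{-L\Lambda^2(n-j)/N}}{\sqrt{j(n-j)}}\le\frac{\sqrt{2\pi}+\pi}{\sqrt L}.$$
Choose $L$ so that the right side is at most $1/(2C_0)$. Induction gives $F(n)\le2C_0e^{L\Lambda^2n/N}$. ∎

### C. The growth of the overlap

**Proposition 1.** *Suppose that $\liminf\alpha>0$ and $\theta\gg\Lambda^5\log(1/\delta_*)$. Then w.h.p. $|m_N|\ge c/\Lambda^2$. Moreover, w.h.p. the end point of the descent and every maximizer of $s^{\top}Ms$ lie within distance $o(N)$ of $\pm\operatorname{sgn}V$.*

*Proof.* We work on (P1)–(P4) and use the blocks $(j,N]$. Let $J$ be the first $j$ with $\theta|m_j|\ge20$.

*Step 1: regularity.* For $j\le n_0$,
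$$\|Ws(j)-g\|\le2\Lambda\sqrt{n_0}\le\sqrt N/50.$$
If also $j<J$, then $\|H\|\le21.1\sqrt N$. Since $V\cdot g=0$, we have $H\cdot g\ge0.97N$. By (P4), $H\cdot g^\perp\ge0.7N$, and so $\sigma\ge1/2$. By (P2) and (P3), the event $\mathcal E_{j+1}$ holds with $K=66$ for every $j<\min(J,n_0)$.

*Step 2: exponential growth.* Given $V$, the overlap $m_0$ has mean $\alpha\delta$ and variance $(1-\delta^2)/N$. It is asymptotically normal, because w.h.p. $\max_l|V_l|\le C\sqrt{\log N}$. Hence $\delta_*/|m_0|$ is bounded in probability. In particular, w.h.p.
$$|m_0|\ge\delta_*^{3/2}\ge N^{-3/4}.$$
If $\theta>N$, this gives $J=0$. Otherwise, put $n_1=\lceil C_1N\theta^{-1}\log(1/\delta_*)\rceil$ with a large constant $C_1$. Then $n_1\ll N/\Lambda^5$. We show that w.h.p. $J\le n_1$.

Apply Lemma 1 with $w=V$. On $\mathcal E_{j+1}$ it gives
$$m_{j+1}=\Big(1+\frac{a_j\theta}{N}\Big)m_j+\frac{D_j+r_j}{N}.\tag{7}$$
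Here $D_j$ is $V_i(\operatorname{sgn}H_i-s_i^0)$ minus its conditional mean given $\mathcal G_{j,N}$, so $\mathbb ED_j^2\le4$. The coefficient is
$$a_j=A\langle V\rangle^2+A'\big(\langle V,V\rangle-\langle V\rangle^2\big)\ge c.$$
If the block is not regular or $\langle V,V\rangle<1/2$, we set $a_j=c$ instead. Thus $a_j$ is always $\mathcal G_{j,N}$-measurable and at least $c$. The remainder satisfies
$$|r_j|\le C\big(|\langle V,Ws(j)\rangle|+|\langle Ws(j)\rangle|+|\langle V,s^0\rangle|+|\langle s^0\rangle|\big)+2|V_i|1_{\{|H_i|\le C\ell\}}.$$

For $y=V$ or $y=\mathbf 1$, write $Wy_{(j,N]}=Wy-Wy_{(0,j]}$. This shows that its restriction $w$ to $(0,j]$, which belongs to $\mathcal W_j$, has $|w|_*\le2\Lambda$. Lemma 2, (3) and (5) now give, for $j\le n_0$,
$$\mathbb E\rho_j\le C\Lambda,\qquad\text{where }\rho_j=1_{\mathcal E_{j+1}}|r_j|/\Gamma_j.$$

Put $\Pi_j=\prod_{l<j}(1+a_l\theta/N)$. Let $j\le\min(J,n_1)$, and suppose that $|m_l|\le2|m_0|\Pi_l$ for all $l<j$. Since $\Pi_{l+1}-\Pi_l\ge c\theta\Pi_l/N$, we have $\Gamma_l\le\ell+C|m_0|\Pi_l$ for $l<j$. Solving (7) gives
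$$\Big|\frac{m_j}{\Pi_j}-m_0\Big|\le\max_{n\le n_1}\Big|\frac1N\sum_{l<n}\frac{D_l}{\Pi_{l+1}}\Big|+\frac\ell N\sum_{l<n_1}\frac{\rho_l}{(1+c\theta/N)^{l+1}}+|m_0|\,\frac CN\sum_{l<n_1}\rho_l.\tag{8}$$
We estimate the three terms.

- By Doob's inequality, the first has mean at most $C(N\theta)^{-1/2}\ll\delta_*$.
- The second has mean at most $C\Lambda\ell/\theta\ll\delta_*$. For the part of $\ell$ containing $\sqrt{\log N/N}$, use that either $\delta_*\ge N^{-1/4}$ or $\theta\gg\Lambda^2\log N$.
- In the third, the coefficient of $|m_0|$ has mean at most $C\Lambda n_1/N\to0$.

The right side of (8) does not depend on $j$, and w.h.p. it is less than $|m_0|/2$. By induction,
$$\tfrac12|m_0|\Pi_j\le|m_j|\le2|m_0|\Pi_j\qquad\text{for all }j\le\min(J,n_1).$$
For large $C_1$ we have $\Pi_{n_1}\ge\delta_*^{-2}$. So $J>n_1$ would imply $|m_{n_1}|\ge1/2>20/\theta$, a contradiction.

*Step 3: linear growth.* Put $\tau=\operatorname{sgn}m_J$, and note that $|m_J|\ge|m_0|\ge N^{-3/4}$. As long as $\tau m_j\ge|m_J|/2$, we have $\theta|m_j|\ge10$ and $\ell\ll\theta|m_j|$. The updated spin can disagree with $\tau V_i$ only if
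$$\theta|m_jV_i|\le|(Ws(j))_i|+C\ell.\tag{9}$$
Therefore
$$N\tau(m_{j+1}-m_j)\ge Y_j-o(1),\qquad Y_j=|V_i|-\tfrac15|(Ws(j))_i|-\tau V_is_i^0.$$

Now use the filtration of events invariant under permutations of $(j,N]$, for which $J$ is a stopping time. Conditional means are then block averages. For $J\le j<n_0$, Step 1 gives $\langle Ws(j),Ws(j)\rangle^{1/2}\le1.1$. With (P2), this shows that $Y_j$ has conditional mean at least $0.27$ and conditional variance at most $C$.

Form the martingale from the centered $Y_j$, starting at $J$ and stopping if these two bounds fail. By the Hájek–Rényi inequality, the probability that after some number $r$ of steps it exceeds $N^{1/5}+r/100$ in absolute value is at most
$$\sum_{r\ge1}\frac{C}{(N^{1/5}+r/100)^2}\to0.$$
By induction, w.h.p.
$$N\tau m_j\ge N|m_J|+(j-J)/4-N^{1/5}\qquad(J\le j\le n_0).$$
Since $J\ll n_0$, we obtain $|m_{n_0}|\ge c/\Lambda^2$.

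*Step 4: the end of the descent.* For any configuration $s$, with $m=V\cdot s/N$, we have $|s^{\top}Ms/N-\theta m^2|\le\Lambda$. Since $\theta\gg\Lambda^5$, every $s$ with $s^{\top}Ms\ge s(n_0)^{\top}Ms(n_0)$ has $|m|\ge c/\Lambda^2$. This applies to all later configurations and to every maximizer.

If such an $s$ is a local minimum, each spin that disagrees with $mV_i$ satisfies (9), with $s$ in place of $s(j)$. For fixed $\epsilon>0$, the number of these spins with $|V_i|\ge\epsilon$ is at most
$$N\Big(\frac{\Lambda+C\ell}{\epsilon\,\theta|m|}\Big)^2=o(N).$$
By (A1) in the Appendix, w.h.p. at most $C\epsilon N$ entries have $|V_i|<\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### D. The limit of the growth

**Proposition 2.** *Suppose that $\Lambda=O(1)$ and $\theta\ll\log(1/\delta_*)$. Then $V\cdot s(N)/N$ and $\mathbf 1\cdot s(N)/N$ tend to zero in probability.*

*Proof.* Fix a small $\epsilon>0$, and put $n_2=\lfloor(1-\epsilon)N\rfloor$. Constants may depend on $\epsilon$ and on the bound for $\Lambda$.

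We first show that there is $\kappa>0$ for which the following holds w.h.p. For every configuration $s$ with $|\mathbf 1\cdot s|\le N/2$, the projection of $Ws$ on
$$\mathcal L_s=\{x\text{ supported on }(n_2,N]:\ x\cdot\mathbf 1=x\cdot s=0\}$$
has norm at least $2\kappa\sqrt N$.

Fix $s$. Let $s'$ be its component orthogonal to $\mathbf 1$, so that $\|s'\|\ge\sqrt N/2$. Let $W'$ be the compression of $W^\circ$ to $\mathbf 1^\perp$. After applying $O^{\top}$, the component of $Ws$ orthogonal to $\mathbf 1$ and $s$ takes the form
$$(W'-a)O^{\top}s'+y,$$
where $y$ is deterministic and $|a|\le2\Lambda$. For each such $a$, we have $\operatorname{tr}(W'-a)^2\ge N-C$ and $\|W'-a\|\le3\Lambda$. Thus $W'-a$ has at least $cN$ eigenvalues of modulus at least $1/2$.

The vector $O^{\top}s'$ is uniform on a sphere. The small-ball bound and a grid in $a$ show that the component has norm below $\eta\sqrt N$ with probability at most $C\eta^{-1}(C\eta)^{cN}$. For small $\eta$ this is less than $3^{-N}$. Given the norm, the direction of the component is uniform in $\{\mathbf 1,s\}^\perp$, and $\dim\mathcal L_s\ge\epsilon N-2$. A second use of the small-ball bound gives the claim for $s$, except with probability $2\cdot3^{-N}$. A union bound over $s$ proves the claim.

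Now put $q_n=(|V\cdot s(n)|+|\mathbf 1\cdot s(n)|)/N$ and $z=\delta_*^{1/10}$. Let $J$ be the first $n$ with $q_n\ge z$, or $n_2$ if that is earlier. For $j<J$ we have $\theta|m_j|\le\kappa$. The claim then shows that the block $(j,N]$ has $\sigma\ge\kappa$, and clearly $\langle H,H\rangle\le C$. By (P2) and (P3), w.h.p. $\mathcal E_J$ holds for a suitable $K$.

By Lemma 2 and (3), the variable
$$\Sigma=\frac1N\sum_{n\le N}1_{\mathcal E_n}\frac{q_n}{\Gamma_n}$$
has bounded mean. On $\mathcal E_J$, the identity $\Gamma_{n+1}/\Gamma_n=1+\theta|m_n|/(N\Gamma_n)$ gives $\Gamma_J\le\ell e^{\theta\Sigma}$. Since $\ell\le C\delta_*^{4/5}$ and $\theta\ll\log(1/\delta_*)$, w.h.p.
$$\frac1N\sum_{n\le J}q_n\le\Sigma\,\ell e^{\theta\Sigma}\le\delta_*^{1/2}.\tag{10}$$

By the Cauchy–Schwarz inequality, $|q_n-q_{n'}|\le4\sqrt{|n-n'|/N}$. Also, w.h.p. $q_0<z/2$. If $q_J\ge z$, the left side of (10) would therefore be at least $z^3/128\gg\delta_*^{1/2}$. So w.h.p. $J=n_2$ and $q_{n_2}<z$. It follows that $q_N\le4\sqrt\epsilon+o(1)$, and $\epsilon$ is arbitrary. ∎

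## VI. The efficiency of double descent

### A. Results for the exact global minimum

The second stage needs a uniqueness statement. We obtain it by counting local minima in the manner of [17].

**Lemma 3.** *There is a constant $\epsilon>0$ with the following property. If $\lambda^2-\log N\to\infty$, the expected number of local minima of $E_1$ within distance $\epsilon N$ of $S_*$ is at most $1+o(1)$.*

*Proof.* Let $s$ have $r$ negative spins. The variables $s_i\sum_{j\ne i}G_{ij}s_j$ have variance $(N-1)/N$ and pairwise covariance $1/N$. They can be represented as $\sqrt{(N-2)/N}\,(Z_i+\zeta)$, with independent $Z_i\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,1/(N-2))$. Put $\lambda'=\lambda\sqrt{N/(N-2)}$. Then
$$\Pr\{s\text{ is a local minimum}\}\le\mathbb E\Big[\Phi(\lambda'+\zeta)^{N-r}\,\Phi\Big(-\lambda'+\frac{2\lambda'r}{N}+\zeta\Big)^r\Big].\tag{11}$$
Put $p=\Phi(-\lambda')\le e^{-\lambda^2/2}/\lambda$ and $h=\Phi'(\lambda')/p\le2\lambda$. The function $\Phi$ is log-concave, so for all real $y$,
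$$\Phi(-\lambda'+y)\le pe^{hy},\qquad \Phi(\lambda'+y)\le(1-p)e^{hpy/(1-p)}.$$
Put $\kappa=\sqrt Ne^{-\lambda^2/2}$, which tends to zero. Integrating over $\zeta$ bounds (11) by
$$p^r(1-p)^{N-r}\exp\big(C_2\lambda^2r^2/N+C_2\kappa^2\big)$$
for an absolute constant $C_2\ge1$. Take $\epsilon=1/(4C_2)$, multiply by $\binom Nr$, and sum over $r\le\epsilon N$.

The terms with $r\le r_1:=\sqrt{\kappa N}/\lambda$ sum to at most $e^{C_2(\kappa+\kappa^2)}\to1$. Each remaining term is at most $2e^{rQ(r)}$, where
$$Q(r)=\log(eNp/r)+C_2\lambda^2r/N.$$
The function $Q$ is convex, and
$$Q(r_1)\le\log(e\sqrt\kappa)+o(1),\qquad Q(\epsilon N)\le\log(e/\epsilon)-\lambda^2/4.$$
Both bounds tend to $-\infty$. Hence the remaining terms sum to $o(1)$. ∎

**Theorem 1.** *Let $k\ge1$ be fixed. Suppose that $\lambda^2-\log N\to\infty$ and $\lambda^k\gg\log N$; the second condition follows from the first when $k\ge3$. Then w.h.p. one run of DDK from a uniformly random start ends at a global minimum of $E_1$.*

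*Proof.* Apply Proposition 1 with $\delta=0$ and estimate (a). Since $\alpha\to1$, the first stage ends within distance $o(N)$ of $\pm S_*$. For every $s$,
$$\big|s^{\top}Ts/N-\lambda(S_*\cdot s/N)^2\big|\le\|G\|\ll\lambda.$$
The second stage does not decrease $s^{\top}Ts$. So both its end point and every global minimum are local minima within distance $o(N)$ of $\pm S_*$.

Let $X$ be the number counted in Lemma 3. We have just shown that w.h.p. $X\ge1$. Therefore
$$\Pr\{X\ge2\}\le\mathbb EX-\Pr\{X\ge1\}\to0,$$
and the two minima coincide up to sign. ∎

If $\lambda^2\le(2-\eta)\log N$ for a fixed $\eta>0$, then (11) with $r=0$ tends to zero, and w.h.p. $S_*$ is not even a local minimum. Theorem 1 thus covers the entire range in which the rank-one term of the model describes the global minimum, as the argument of [1] requires. It also covers a range in which the global minimum has moved away from $S_*$. For $k=1$, it shows that standard random search succeeds whenever $\lambda\gg\log N$.

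### B. Results for a planted term of fixed strength

**Theorem 2.** *Fix $\lambda>1$ and $1<\gamma<\gamma_0:=(\lambda+1/\lambda)/2$. Let $k\to\infty$ arbitrarily slowly, with $k\le\log N$. W.h.p. over $T$, the fraction of starts from which the descent on $T^k$ ends within distance $o(N)$ of a maximizer of $s^{\top}T^ks$ is at least*
$$(1-o(1))\exp\big(-Ne^{-\gamma^k}\big).$$
*Up to sign, these end points differ from $S_*$ in a fraction $\Phi(-\sqrt{\lambda^2-1})+o(1)$ of the spins. In particular, almost all starts succeed if, for a fixed $\eta>0$,*
$$k\ge(1+\eta)\frac{\log\log N}{\log\gamma_0}.$$

*Proof.* Take $\delta^2=e^{-\gamma^k}$. By (b), $\Lambda\delta\to0$ and $\theta\gg\Lambda^5\gamma^k\ge\Lambda^5\log(1/\delta_*)$. So Proposition 1 applies. W.h.p. over $T$, the set $\mathcal A$ of successful starts has probability $P_\delta(\mathcal A)=1-o(1)$ under the biased law.

The biased law has density $\prod_i(1+\delta s_i^0)$ with respect to the uniform law $P_0$. By the Cauchy–Schwarz inequality,
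$$P_\delta(\mathcal A)^2\le(1+\delta^2)^NP_0(\mathcal A),$$
which is the stated bound. By (1) and (A1), the fraction of negative entries of $V$ tends to $\Phi(-\sqrt{\lambda^2-1})$. For the last assertion, choose $\gamma$ so close to $\gamma_0$ that $\gamma^k\gg\log N$. ∎

The condition on $\lambda$ is optimal. For $\lambda<1$ and uniformly random $S_*$, the normalized overlap of any estimator with $S_*$ tends to zero [18].

### C. Limits of improvement in one sweep

Start from a uniformly random configuration. Say that the first sweep *succeeds* if w.h.p. $|m_N|\ge c$. Say that it *fails* if its normalized overlaps with both $V$ and $S_*$ tend to zero in probability.

**Theorem 3.**

*(i) Let $k$ be fixed. The first sweep on $T^k$ succeeds if $\lambda^k\gg\log N$, and fails if $\lambda^k\ll\log N$.*

*(ii) Fix $\lambda>1$ and $\eta>0$. Let $f$ be the Chebyshev polynomial of degree $k$, where $k\to\infty$ and $k\le\log N$. The first sweep on $f(T)$ succeeds if $k\ge(1+\eta)\log\log N/\log\lambda$, and fails if $k\le(1-\eta)\log\log N/\log\lambda$.*

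*Proof.* Apply Propositions 1 and 2 with $\delta=0$, using estimates (a) and (c). ∎

## VII. Discussion

In the planted model, the attraction area is much larger than the depth law used in [1] suggests. For bounded $\Lambda$ and large $\theta$, the first sweep needs an initial overlap that is exponentially small in $\theta$, rather than one of order $1/\theta$. Since $\theta$ grows exponentially with $k$, the required overlap falls doubly exponentially with the exponent. At $\lambda^2\asymp\log N$, the first sweep fails for $k=1$ and succeeds for $k=3$, the value preferred in [1].

Several questions remain open. We have not decided the borderline case $k=2$, $\lambda^2\asymp\log N$. We have not shown that the condition $\lambda^2-\log N\to\infty$ is necessary for finding the exact minimum, and for fixed $\lambda$ we make no claim about the exact minimum of $E_1$. Finally, later sweeps may amplify the overlap further, so Theorem 3 does not bound the attraction area of the complete descent from above.

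## Appendix: Typical properties of the surface

Because $O$ is Haar distributed, we can write $V=\alpha\mathbf 1+\sqrt{1-\alpha^2}\,\tilde Z$. Here $\tilde Z$ is a standard Gaussian vector $Z$, centered and rescaled to norm $\sqrt N$. Hence w.h.p., uniformly in $l$,
$$V_l=\alpha+\sqrt{1-\alpha^2}\,Z_l+o(1).\tag{A1}$$
The variable $X=\alpha+\sqrt{1-\alpha^2}Z_1$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $\mathbb E|X|\ge3^{-1/2}>1/2$. Also, $\Pr\{|X|\le\epsilon\}\le C\epsilon$ uniformly in $\alpha$. Bernstein's inequality and a union bound over the blocks give (P2).

For (P1), let $x$ be a unit vector supported on $n$ coordinates, and let $x'$ be its component orthogonal to $\mathbf 1$. Since $\|x-x'\|\le\sqrt{n/N}$,
$$|x^{\top}Wx|\le2\Lambda\sqrt{n/N}+|x'^{\top}Wx'|.$$
The vector $O^{\top}x'$ is uniform on a sphere in $\mathbf 1^\perp$. As $\operatorname{tr}W=0$, the mean of $x'^{\top}Wx'$ is $O(\Lambda/N)$. By concentration, for $r\ge n$,
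$$\Pr\big\{|x^{\top}Wx|>C\Lambda\sqrt{r/N}\big\}\le2e^{-3r}.$$
Taking $r=n$ and a $1/4$-net of at most $9^n$ points bounds the corners. Taking $n=1$ and $r=\log N$ bounds the diagonal of $W$. Together with $\max_lV_l^2\le C\log N$, this gives (P1).

For (P3), fix $j$ and condition on an $s^0$ satisfying the first bound in (P2). Let $y$ and $\sigma_0$ denote $H^\perp$ and $\sigma$ for the block $(j,N]$. By the symmetry of Section V A, the direction of $y$ is uniform in a space of dimension $N-j-2$.

For a long block $B=(j,n]$, the vector $H^\perp$ is the projection of $y$ on a fixed subspace of dimension $b-2$. The norm $\|y_B\|$ is at most that of a projection on a fixed subspace of dimension at most $b$. By concentration, outside an event of probability $e^{-N^c}$,
$$\sigma=(1+o(1))\sigma_0,\qquad \|y_B\|\le(1+o(1))\sigma_0\sqrt b.$$
On $(j,N]$, the vector $H-y$ takes two values, each on about half of the coordinates. Each value is therefore at most $\sqrt2+o(1)$ times the root mean square of $H$ there, in absolute value. Since $(1+\sqrt2)^2<9$, a union bound gives (P3).

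For (P4), let $s'$ be the component of $s^0$ orthogonal to $\mathbf 1$. Since $\Lambda\delta_*\to0$, w.h.p. $\|W(s^0-s')\|=o(\sqrt N)$. Concentration for $O^{\top}s'$, together with (2), gives
$$\|Ws'\|^2=(1+o(1))N,\qquad s'^{\top}Ws'=o(N),\qquad \mathbf 1^{\top}Ws'=o(N).$$
So, up to an error of norm $o(\sqrt N)$, the vector $g$ equals its component in $\{\mathbf 1,s^0\}^\perp$. This component has norm $(1+o(1))\sqrt N$ and uniform direction. Passing to $g^\perp$ removes its projection on a subspace of dimension $j$. These subspaces increase with $j$, and $n_0\le10^{-4}N$. The removed part therefore has norm at most $(0.01+o(1))\sqrt N$ for all $j\le n_0$, which proves (P4).

## References

[1] I. Karandashev and B. Kryzhanovsky, *Increasing the attraction area of the global minimum in the binary optimization problem*, arXiv:1109.0165.

[2] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

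[3] M. Jerrum and G. B. Sorkin, *The Metropolis algorithm for graph bisection*, Discrete Appl. Math. **82**, 155 (1998).

[4] T. Carson and R. Impagliazzo, *Hill-climbing finds random planted bisections*, Proc. SODA (2001).

[5] A. Condon and R. M. Karp, *Algorithms for graph partitioning on the planted partition model*, Random Struct. Algorithms **18**, 116 (2001).

[6] R. Gheissari, C. M. Newman, and D. L. Stein, *Zero-temperature dynamics in the dilute Curie–Weiss model*, arXiv:1707.08875.

[7] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, *Locally stationary distributions*, Proc. FOCS (2024).

[8] H. Du, B. Huang, S. Mohanty, and A. Rajaraman, *Sampling from the Sherrington–Kirkpatrick model up to criticality*, arXiv:2610.17717.

[9] G. Li, W. Fan, and Y. Wei, *Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization*, Proc. Natl. Acad. Sci. USA **120** (2023).

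[10] A. S. Bandeira, *Random Laplacian matrices and convex relaxations*, Found. Comput. Math. **18**, 345 (2018).

[11] E. Abbe, J. Fan, K. Wang, and Y. Zhong, *Entrywise eigenvector analysis of random matrices with low expected rank*, Ann. Statist. **48**, 1452 (2020).

[12] E. Abbe, E. Boix-Adserà, P. Ralli, and C. Sandon, *Graph powering and spectral robustness*, SIAM J. Math. Data Sci. **2**, 132 (2020).

[13] Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, preprint (2025).

[14] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inf. Theory **65**, 6664 (2019).

[15] L. Erdős, H.-T. Yau, and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. **229**, 1435 (2012).

[16] F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. **227**, 494 (2011).

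[17] F. Tanaka and S. F. Edwards, J. Phys. F **10**, 2769 (1980).

[18] Y. Deshpande, E. Abbe, and A. Montanari, *Asymptotic mutual information for the balanced binary stochastic block model*, Inf. Inference **6**, 125 (2017).
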